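# Exploration in Linear Memory for Uniformly Mixing MDPs with Linear Action Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present S-POLITEX (sieved POLITEX), a model-free algorithm for continuing reinforcement learning that explores while storing only a constant number of observations and weight vectors. We assume that every stationary policy mixes in $\kappa$ steps. We also assume that the differences between its action values are linear in $d$ known features, with weights of norm at most $B$, up to a sufficiently small inverse-polynomial error. We need no feature excitation, coverage, simulator, or linear transition model. From a single trajectory, S-POLITEX finds an $\varepsilon$-optimal Boltzmann policy with probability $1-\delta$. Its time and sample size are polynomial in $d,\kappa,B,1/\varepsilon,1/\delta$ and the number of actions $A$. Its memory is $O(dA)$ words of logarithmic length, which for fixed $A$ is optimal up to the word length. The result gives regret of order $T^{1-c_0}$ in the realizable case, for a universal $c_0>0$. It also gives a polynomial-time algorithm with memory linear in $d$ for episodic $Q^\pi$-realizable MDPs with stochastic transitions. The degrees of our polynomials are large, and $c_0$ is small.

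## 1. Introduction

We study model-free learning in infinite-horizon problems whose action values are linear in known features. Much of the appeal of model-free methods lies in how little they store. Temporal-difference learning keeps a few weight vectors, and the POLITEX algorithm of Abbasi-Yadkori et al. (2019a) represents its policy by a single one.

The regret bound for linear POLITEX, however, assumes that every policy excites every direction of the feature space, which removes the need to explore. Algorithms that do explore typically keep $d\times d$ matrices, lists of policies, or past data. When only the values are linear, the published ones also need a simulator, deterministic dynamics, or computations not known to be efficient. This leads to our question: *Can a learner with the memory of temporal-difference learning explore efficiently when only the values are linear?*

We show that it can, in uniformly mixing MDPs with polynomially bounded weights. Moreover, only the *differences* between action values at a state need to be linear. State values may be arbitrary.

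The difficulty comes from states at which no action matters. Transitions into these states may be nonlinear, so the value of an exploration bonus need not be linear, and the learner is not told which states they are. Our solution has three parts.

1. **Closure.** Every reward carried by the states where actions do matter has nearly linear action-value differences. We prove this without assuming a layered state space.
2. **A sieve.** We construct such rewards without identifying those states. A noisy iteration in $\mathbb R^d$ turns one sampled reference state into a reward. If actions matter at the reference state, the reward nearly vanishes wherever they do not, so POLITEX can optimize it. This is the main new step.
3. **Compression.** We reweight the resulting policies and compress them into one Boltzmann policy. Compression preserves visitation wherever actions matter, which is enough for progress to accumulate.

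### 1.1. Related work

**Policy iteration with excited features:** POLITEX builds on the reduction to expert prediction of Even-Dar et al. (2009). Its $\tilde O(T^{3/4})$ regret was improved to $\tilde O(T^{2/3})$ by Hao et al. (2021) and to $\tilde O(\sqrt T)$ by Wei et al. (2021), still under uniform excitation. Abbasi-Yadkori et al. (2019b) assume instead that an exciting policy is given.

**Linear action values:** Lattimore et al. (2020) and Yin et al. (2022) learn with a simulator. Weisz et al. (2023) obtain polynomial sample complexity for online episodic problems and leave polynomial running time open. Mhammedi (2024) uses a cost-sensitive classification oracle, and raises the non-layered case as a further problem. Efficient algorithms are known for deterministic transitions (Ke et al., 2026) and for offline data that cover all policies (Zheng, 2026). We take the notions of range and admissibility from Weisz et al. (2023). Lemma 4.4 is a non-layered counterpart of their realizability lemma. Their bounds are logarithmic in the weight norm, whereas ours are polynomial.

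**Memory:** For the smaller class of linear MDPs (Jin et al., 2020), Zanette & Wainwright (2022) explore with $\tilde O(d^3H^2)$ storage at horizon $H$. We know of no earlier algorithm that explores under linearity of all policies' action values alone with memory subquadratic in $d$.

**Other ingredients:** Comparing with a policy restricted to well-covered states, and measuring progress by a determinant, follow Agarwal et al. (2020). That matching feature expectations suffices for imitation in linear models appears in Nachum & Yang (2021) and Moulin et al. (2025). Reweighting by leverage is standard in optimal design. Our use of a reference sample to isolate a hidden subspace was suggested by subspace clustering (Vidal et al., 2005).

## 2. Problem definition and background

### 2.1. Definitions and notation

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_M^2=v^\top Mv$. For a signed measure $n$ on a finite set, $n(f)=\sum_y n(y)f(y)$, and $|n|$ is its pointwise absolute value. We use the following fact (Awerbuch & Kleinberg, 2008). Every bounded subset of $\mathbb R^d$ contains a *spanner*: at most $d$ vectors of which every element is a combination with coefficients in $[-2,2]$.

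### 2.2. Problem definition

The MDP has a finite state space $\mathcal X$ of arbitrary size, $A\ge2$ actions, transition kernel $P$, and mean costs $c\in[0,1]$. At time $t$ the learner sees the vectors $\psi(x_t,a)\in\mathbb R^d$ for all $a$, where $\|\psi\|\le1$. It chooses $a_t$ and sees a cost in $[0,1]$ with conditional mean $c(x_t,a_t)$. There are no resets.

A policy is a map from states to distributions over actions, and $P_\pi$ is its state transition matrix.

**Assumption A1** ***(Uniform mixing)*** For a known integer $\kappa$, all policies $\pi$ and all distributions $\mu,\mu'$,
$$\|(\mu-\mu')P_\pi^\kappa\|_1\le\tfrac12\|\mu-\mu'\|_1 .$$

The mixing assumption of Abbasi-Yadkori et al. (2019a) implies A1. Let $\mu_\pi$ and $\nu_\pi$ be the stationary distributions over states and over state-action pairs. Let $\lambda_\pi=\nu_\pi(c)$, and let $\pi^*$ minimize it. The regret is $\mathfrak R_T=\sum_{t\le T}(c(x_t,a_t)-\lambda_{\pi^*})$.

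### 2.3. Value functions

For a function $f$ of states or of state-action pairs, let
$$Q^f_\pi(x,a)=\sum_{t\ge0}\big(\mathbf E_\pi[f(x_t,a_t)\mid x_0=x,a_0=a]-\nu_\pi(f)\big).$$
Write $Q(x,\pi)=\sum_a\pi(a|x)Q(x,a)$ and $V^f_\pi(x)=Q^f_\pi(x,\pi)$. We center values and features at each state:
$$G^f_\pi(x,a)=Q^f_\pi(x,a)-\tfrac1A\sum_{a'}Q^f_\pi(x,a'),\qquad \phi(x,a)=\psi(x,a)-\tfrac1A\sum_{a'}\psi(x,a').$$
We omit the superscript when $f=c$. By A1, the span (maximum minus minimum) of $V_\pi^f$ is at most $2\kappa$ times that of $f$. For $Q_\pi^f$ the factor is $3\kappa$. In particular, $\|G^f_\pi\|_\infty\le6\kappa\|f\|_\infty$.

Averaging the Bellman equation under any mixture $\nu$ of stationary state-action distributions gives the performance difference formula
$$\nu(f)-\nu_\pi(f)=\mathbf E_{(x,a)\sim\nu}\big[G^f_\pi(x,a)-G^f_\pi(x,\pi)\big].\tag{1}$$

**Assumption A2** ***(Linear action-value differences)*** For a known $B\ge1$, every policy $\pi$ has a vector $\theta_\pi$ with $\|\theta_\pi\|\le B$ and $\|G_\pi-\phi^\top\theta_\pi\|_\infty\le\varepsilon_0$.

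If every $Q_\pi$ equals $\psi^\top\theta_\pi$ up to a constant, then A2 holds with $\varepsilon_0=0$.

Let $S_x=\frac1A\sum_a\phi(x,a)\phi(x,a)^\top$ and $\|v\|_x=\|v\|_{S_x}$. Then $\operatorname{tr}S_x\le1$ and $|\phi(x,a)^\top v|\le\sqrt A\|v\|_x$. The *range* of a state is
$$\rho(x)=\sup_\pi\|\theta_\pi\|_x\le B .$$
A state function $f$ is *$\alpha$-admissible* if $|f|\le\min(1,\rho/\alpha)$. It is then also admissible for every smaller $\alpha$. The learner does not know $\rho$.

Finally, $\pi_w(a|x)\propto\exp(-\phi(x,a)^\top w)$ denotes a Boltzmann policy.

## 3. The S-POLITEX algorithm

Fix an integer $N\ge\max(N_0,dA\kappa B)$ and let $K=L=N^2$. We use the scales
$$N\ll C\ll1/\alpha_1\ll1/\alpha_2\ll1/\alpha_3\ll1/\gamma\ll1/\xi .$$
Each is a sufficiently large universal power of the preceding one, and the powers are chosen from left to right. The universal constant $N_0$ is chosen last. Hence $2^{-N}$ is smaller than any fixed power of $\xi$ that we use.

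The algorithm runs in phases. We first define the objects of a phase that starts with weight vector $w$. They are never stored in full. Section 6 shows how to evaluate them on demand.

**Regression.** Let $\pi_0$ follow $\pi_w$ with probability $1-1/L$ and act uniformly otherwise. Put
$$\mu=\mu_{\pi_0},\qquad\Sigma=\gamma I+\mathbf E_{x\sim\mu}S_x,\qquad b(x)=\operatorname{tr}(\Sigma^{-1}S_x),\qquad h(x)=\min(1,b(x)/C).$$
Note that $\mu(h)\le d/C$. With $x'\sim\mu$ and $a'$ uniform, define
$$W_\pi f=\Sigma^{-1}\mathbf E\big[\phi(x',a')G^f_\pi(x',a')\big],\qquad n_{x,a}(f)=\phi(x,a)^\top W_{\pi_0}f .$$
As a linear functional of state functions, $n_{x,a}$ is a signed measure on $\mathcal X$. It is the fitted influence of action $a$ at $x$ on later visits.

**The sieve.** Given $(x,a)$, define for $r\in\mathbb R^d$ and $i,j\le d$
$$v_{ij}(r)=\sum_y n_{x,a}(y)\,h(y)(S_y)_{ij}\,\frac{S_yr}{1+\|r\|_y^2},\qquad e_{ij}(r)=r^\top v_{ij}(r),\qquad D(r)=\sum_{i,j}e_{ij}(r)v_{ij}(r).$$
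Let $R=\alpha_1^{-4}$ and $J=\lceil2dR^2C^{10}\rceil$. With independent standard Gaussian vectors $z_t$, run
$$r_0=Rz_0,\qquad r_{t+1}=r_t-C^{-8}D(r_t)+(R/\sqrt J)\,z_{t+1}.\tag{2}$$
Let $r$ be the iterate at a uniformly random time in $\{0,\dots,J-1\}$, and put
$$F_{x,a}(y)=\mathbf E\,\frac1{1+\|r\|_y^2},\qquad f_y(x)=\frac{m(x)}A\sum_aF_{x,a}(y).\tag{3}$$
Here $m(x)$ equals $1$ for $b(x)\in[2C^{3/4},C]$, equals $0$ for $b(x)\notin(C^{3/4},2C)$, and is linear in $b(x)$ in between.

The drift in (2) shrinks $\|r\|_y$ at the states $y$ that $x$ influences. If actions do not matter at $x$, the drift is insensitive to shifts along any $\theta_\pi$. In that case $\|r\|_y$ stays large at every $y$ where actions do matter.

**POLITEX$(f)$.** Let $E=\lceil\gamma^{-5}\rceil$ and $\eta=\gamma\sqrt{2\log(A)/E}$. For $i=1,\dots,E$, let $\pi_i$ be the Boltzmann policy with weights $\eta\sum_{j<i}\widehat w_j$. The vector $\widehat w_i$ is an estimate of $W_{\pi_i}f$ with Euclidean error at most $\gamma$.

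**Reweighting.** Draw $y\sim\mu$, run POLITEX$(-f_y)$, and stop at a uniformly random iterate. Let $\mathcal P$ be the law of the resulting policy. Define
$$u(\pi)=\big(1,\ \mathbf E_{x\sim\mu_\pi}[\phi(x,\pi)-\phi(x,\pi_0)]\big),\qquad \ell(\pi)=u(\pi)^\top(\gamma I+\mathbf E_{\mathcal P}uu^\top)^{-1}u(\pi),$$
$$\nu^+=\mathbf E_{\mathcal P}[\ell(\pi)\nu_\pi]\,/\,\mathbf E_{\mathcal P}[\ell(\pi)].$$
The denominator lies in $[1/2,d+1]$.

**Compression.** For a state-action distribution $\nu$, CLONE$(\nu)$ returns a vector $w'$ with
$$\big\|\mathbf E_{(x,a)\sim\nu}[\phi(x,a)-\phi(x,\pi_{w'})]\big\|\le\xi.\tag{4}$$

> **Algorithm 1** S-POLITEX
>
> Set $w_1=0$. For $k=1,\dots,K$, with the objects above defined from $w=w_k$:
>
> 1. Run POLITEX$(c)$. Estimate the average cost of each iterate to within $1/(4N)$, and keep the best policy seen so far.
> 2. Set $w_{k+1}=\text{CLONE}\big((k\,\nu_{\pi_{w_k}}+\nu_k^+)/(k+1)\big)$.
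>
> Return the policy kept.

## 4. The regret of S-POLITEX: General results

**Theorem 4.1.** *There are universal constants $p$ and $N_0$ with the following property. Let A1 and A2 hold, let $N\ge\max(N_0,dA\kappa B,1/\varepsilon,1/\delta)$, and suppose that $\varepsilon_0\le N^{-p}$. Then S-POLITEX uses at most $N^p$ transitions and operations, and stores $O(dA)$ numbers of $O(\log N)$ bits. With probability at least $1-\delta$ it returns a Boltzmann policy $\widehat\pi$ with $\lambda_{\widehat\pi}\le\lambda_{\pi^*}+\varepsilon$.*

**Corollary 4.2.** *Let A1 and A2 hold, with $T$ and $\varepsilon_0\le1$ known. For a universal $c_0>0$, there is a polynomial-time learner that stores $O(dA)$ numbers and has*
$$\mathbf E\,\mathfrak R_T=O\big(dA\kappa B\,(T^{1-c_0}+\varepsilon_0^{c_0}T)\big).$$

**Corollary 4.3.** *Consider a layered episodic MDP with horizon $H$ and a fixed initial distribution. Suppose that at every stage the action-value differences of every Markov policy are linear in $d$ features of norm at most $1$, with weights of norm at most $B$. Then an $\varepsilon$-optimal policy can be found online, with probability $1-\delta$, in time polynomial in $d,H,A,B,1/\varepsilon,1/\delta$, while storing $O(dHA)$ numbers.*

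The corollaries are proved in Appendix B, where we also show that $\Omega(d)$ bits are necessary.

We take $p$ large enough that $\varepsilon_0\le\xi$. The first step is the closure property, proved in Appendix A.

**Lemma 4.4.** *There is a universal $p_0$ such that the following holds whenever $\alpha\le1/N$ and $\varepsilon_0\le\alpha^{p_0}$. For every policy $\pi$ and every $\alpha$-admissible $f$, there is a vector $w$ with*
$$\|G^f_\pi-\phi^\top w\|_\infty\le\alpha,\qquad\|w\|\le\alpha^{-p_0},\qquad\|w\|_x\le\alpha^{-p_0}\rho(x)\ \text{ for all }x .$$

Now fix a phase. Let $\pi^\sharp$ follow $\pi^*$ where $b\le C$ and $\pi_0$ elsewhere. Write $\mu^\sharp$ and $\nu^\sharp$ for its stationary distributions.

**Lemma 4.5.** *Let $f:\mathcal X\to[-1,1]$.*

*(a) We have $n_{x,a}(f)^2\le N^7b(x)(\mu(|f|)+2^{-N})$. In particular, $\|n_{x,a}\|_1\le C$ if $b(x)\le2C$.*

*(b) If $f$ is $\alpha$-admissible with $\alpha\in[\alpha_3,1/N]$, and $b(x)\le2C$, then*
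$$|n_{x,a}(f)-G^f_{\pi_0}(x,a)|\le C\alpha,\qquad|n_{x,a}(f)|\le\sqrt A\,\alpha^{-p_0}\rho(x)+C\alpha .$$

*(c) If $f\ge0$ is $\alpha_3$-admissible, then $\mu^\sharp(f)\le C\sqrt{\mu(f)}+3C\alpha_3$.*

*Proof.* Expectations are over $x'\sim\mu$ and uniform $a'$. By Cauchy–Schwarz, for all $v,w,\pi$ and any function $f$,
$$\|v\|_x^2\le b(x)\|v\|_\Sigma^2,\qquad\|W_\pi f\|_\Sigma^2\le\mathbf E(G_\pi^f)^2,\qquad\|W_\pi f-w\|_\Sigma\le\|G^f_\pi-\phi^\top w\|_\infty+\sqrt\gamma\|w\|.\tag{5}$$

(a) Truncating the series for $Q^f_{\pi_0}$ at time $L$ changes $G^f_{\pi_0}$ by at most $4\kappa2^{-N}$. The term at time $0$ disappears on centering. The uniform action distribution is at most $L\pi_0$, so each remaining term $\mathbf E_{\pi_0}[f(x_t)\mid x',a']$ has mean absolute value at most $L\mu(|f|)$. Hence $\mathbf E|G^f_{\pi_0}|\le2L^2\mu(|f|)+4\kappa2^{-N}$. Multiplying by $6\kappa$ gives $\mathbf E(G^f_{\pi_0})^2\le N^6(\mu(|f|)+2^{-N})$. Now apply (5).

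(b) Take $w$ from Lemma 4.4. By (5), $\|W_{\pi_0}f-w\|_\Sigma\le2\alpha$. Thus $|n_{x,a}(f)-\phi(x,a)^\top w|\le2\alpha\sqrt{2AC}$, and both bounds follow.

(c) By (1), $\mu^\sharp(f)\le\mu(f)+2\max|G^f_{\pi_0}(x,a)|$, where the maximum is over pairs with $b(x)\le C$. Apply (b) and then (a). □

The next lemma, proved in Section 5, gives the two properties of the sieve.

**Lemma 4.6.** *Let $b(x)\le2C$.*

*(a) If $\|\theta\|\le B$ and $g(y)=h(y)\|\theta\|_y^2/B^2$, then $|n_{x,a}(g)-n_{x,a}(gF_{x,a})|\le1/C$.*

*(b) If $\rho(x)<\alpha_2$ and $\rho(y)\ge\alpha_1$, then $F_{x,a}(y)\le\alpha_1$.*

Part (b) allows POLITEX to optimize $f_y$. As in Abbasi-Yadkori et al. (2019a), estimation errors matter only under the distribution of the reference policy.

**Lemma 4.7.** *Let $f=c$, or let $f=-f_y$ with $\rho(y)\ge\alpha_1$. If its estimates have the required accuracy, POLITEX$(f)$ satisfies*
$$\frac1E\sum_{i=1}^E\nu_{\pi_i}(f)\le\nu^\sharp(f)+1/C .$$

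*Proof.* Write $G_i=G^f_{\pi_i}$. There are vectors $\bar w_i$ with
$$\|G_i-\phi^\top\bar w_i\|_\infty\le7\kappa\alpha_1,\qquad\|\bar w_i\|\le\alpha_2^{-p_0},\qquad\|\bar w_i\|_x\le\alpha_2^{-p_0}\rho(x).$$
For $f=c$ take $\theta_{\pi_i}$. Otherwise apply Lemma 4.4 to $f\mathbf 1\{\rho\ge\alpha_2\}$, which is within $\alpha_1$ of $f$ by Lemma 4.6(b).

By (5), $\|\widehat w_i-\bar w_i\|_\Sigma\le8\kappa\alpha_1$ and $|\phi^\top\widehat w_i|\le1/\gamma$. Hence $\operatorname{err}(x)=\frac1E\sum_i\|\widehat w_i-\bar w_i\|_x$ satisfies $\mu(\operatorname{err})\le8\kappa\alpha_1$. By (1), we must bound $\mu^\sharp(\operatorname{reg})$, where
$$\operatorname{reg}(x)=\frac1E\sum_i\big(G_i(x,\pi_i)-G_i(x,\pi^\sharp)\big)\le6\kappa .$$

For any losses in $[-1/\gamma,1/\gamma]$, exponential weights with our $\eta$ has average regret at most $\gamma^{-1}\sqrt{2\log(A)/E}\le\gamma$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). So at every state,
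$$\operatorname{reg}(x)\le15\kappa\alpha_1+2\sqrt A\operatorname{err}(x).$$
Where $\rho(x)<\alpha_3$, the bound on $\|\bar w_i\|_x$ gives $\operatorname{reg}(x)\le15\kappa\alpha_1$ whatever the estimates are. Therefore
$$\operatorname{reg}\le15\kappa\alpha_1+(6\kappa+2\sqrt A)\,\mathbf 1\{\rho\ge\alpha_3\}\min(1,\operatorname{err}).$$
Lemma 4.5(c) now gives
$$\mu^\sharp(\operatorname{reg})\le15\kappa\alpha_1+(6\kappa+2\sqrt A)\big(C\sqrt{8\kappa\alpha_1}+3C\alpha_3\big)\le1/C.\qquad\square$$

Call a phase *covered* if $\mu^\sharp(\rho\,\mathbf 1\{b>C\})\le N^{-3}$. Every other phase makes progress at states where actions matter.

**Lemma 4.8.** *If a phase is not covered, then $\nu^+(b\,\mathbf 1\{\rho\ge\alpha_2\})\ge4K$.*

*Proof.* In this proof, the exponents in $N^{-O(1)}$ do not depend on the choice of $C$ or of the later scales.

*Step 1: states that lead out of the covered region.* Using a spanner of $\{\theta_\pi\}$, we find $\theta=\theta_\pi$ with
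$$\mathbf E_{y\sim\mu^\sharp}\big[\|\theta\|_y\mathbf 1\{b(y)>C\}\big]\ge N^{-3}/(2d).$$
Let $g(y)=h(y)\|\theta\|_y^2/B^2$ and $\beta=N^{-9}$. Then $g\le\min(1,\rho)$ and $\mu(g)\le d/C$. Jensen's inequality gives $\mu^\sharp(g)\ge N^{-8}/4$, so $\mu^\sharp(g)-\mu(g)\ge8\beta$. By (1), the set
$$\mathcal D=\{x:\ b(x)\le C,\ \max_a|G^g_{\pi_0}(x,a)|\ge3\beta\}$$
has $\mu^\sharp(\mathcal D)\ge\beta/(6\kappa)$.

Let $x\in\mathcal D$ and let $a$ attain the maximum. Lemma 4.5(b) with $\alpha=\alpha_3$ gives $|n_{x,a}(g)|\ge2\beta$. Lemma 4.5(a) then gives $b(x)\ge N^{-O(1)}C\ge2C^{3/4}$, so $m(x)=1$. Lemma 4.6(a) gives $|n_{x,a}|(gF_{x,a})\ge\beta$.

*Step 2: many reference states are useful.* Take a spanner of $\{\phi(x,a):b(x)\le C\}$, and let $n_i$ be the corresponding measures. Since $n_{x,a}$ is linear in $\phi(x,a)$,
$$|n_{x,a}|\le\bar n:=2\sum_i|n_i|\qquad\text{whenever }b(x)\le C.$$
Lemma 4.5(b), applied to $g\operatorname{sign}(n_i)$, gives $\bar n(g)\le14d\kappa$. By Step 1 and (3),
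$$\sum_y\bar n(y)g(y)\,\mu^\sharp(f_y)\ge\beta':=\beta^2/(6\kappa A).$$

Let $\mathcal Y=\{y:\rho(y)\ge\alpha_1,\ \mu^\sharp(f_y)\ge\beta'/(42d\kappa)\}$. States that violate the first condition contribute at most $2dC\alpha_1\le\beta'/3$ to this sum. States that violate the second contribute at most $\beta'/3$. Hence $\bar n(\mathcal Y)\ge\beta'/3$, and some $i$ has $|n_i|(\mathcal Y)\ge\beta'/(6d)$. Lemma 4.5(a), applied to $\mathbf 1_{\mathcal Y}\operatorname{sign}(n_i)$, gives
$$\mu(\mathcal Y)\ge N^{-O(1)}/C .$$

*Step 3: reweighting.* Let $f^+=\mathbf 1\{\rho\ge\alpha_2,\ b\ge C^{3/4}\}$ and $\Phi(\pi)=\mu_\pi(f^+)$. For $y\in\mathcal Y$, Lemma 4.6(b) gives $f_y\le f^++\alpha_1$. By Lemma 4.7, the mean of $\Phi$ over the iterates of POLITEX$(-f_y)$ is then at least $N^{-O(1)}$ whenever the estimates are accurate. This has probability at least $1/2$ (Section 6). Therefore
$$q:=(\mathbf E_{\mathcal P}\Phi^2)^{1/2}\ge N^{-O(1)}/\sqrt C .$$

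By (1) and Lemma 4.4, there is a vector $z$ with $\|z\|\le2\alpha_2^{-p_0}$ and $|\Phi(\pi)-z^\top u(\pi)|\le2\alpha_2$ for all $\pi$. By Cauchy–Schwarz,
$$\ell(\pi)\ge\frac{(z^\top u(\pi))^2}{\mathbf E_{\mathcal P}(z^\top u)^2+\gamma\|z\|^2}.$$
Since $\Phi\in[0,1]$ and $\mathbf E_{\mathcal P}\Phi^3\ge q^3$,
$$\mathbf E_{\mathcal P}[\ell\Phi]\ge\frac{q^3-5\alpha_2}{q^2+6\alpha_2}\ge\frac q4 .$$
Thus
$$\nu^+(b\,\mathbf 1\{\rho\ge\alpha_2\})\ge\frac{C^{3/4}q}{4(d+1)}\ge N^{-O(1)}C^{1/4}\ge4K.\qquad\square$$

*Proof of Theorem 4.1.* Section 6 proves the resource bounds. It also shows that, with probability at least $1-1/N$, all estimates in step 1 are accurate and all calls to CLONE satisfy (4). We work on this event.

Suppose that no phase is covered. Define
$$\Gamma_k=\gamma I+\frac1K\sum_{i<k}\mathbf E_{\nu_i^+}\big[\mathbf 1\{\rho(x)\ge\alpha_2\}S_x\big].$$
For a unit vector $v$, the function $f(x)=\mathbf 1\{\rho(x)\ge\alpha_2\}\|v\|_x^2$ is $\gamma^2$-admissible. By (1), (4) and Lemma 4.4, the output $w'$ of CLONE$(\nu)$ satisfies
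$$|\nu(f)-\mu_{\pi_{w'}}(f)|\le2\gamma^2+\gamma^{-2p_0}\xi\le3\gamma^2 .$$
Induction gives $k\,\mu_{\pi_{w_k}}(f)\ge\sum_{i<k}\nu_i^+(f)-3k^2\gamma^2$. In phase $k$ we also have
$$\mu(f)\ge(1-1/L)^L\,\mu P_{\pi_{w_k}}^Lf\ge\tfrac14\big(\mu_{\pi_{w_k}}(f)-2^{-N}\big).$$
Together these show that $\Sigma\succeq\Gamma_k/4$ in phase $k$.

By Lemma 4.8, $\operatorname{tr}(\Gamma_k^{-1}(\Gamma_{k+1}-\Gamma_k))\ge1$, so $\det\Gamma_{k+1}\ge2\det\Gamma_k$. It follows that $2^K\le(1+1/\gamma)^d$. This is impossible, because $K=N^2$, $d\le N$, and $1/\gamma$ is a fixed power of $N$.

Hence some phase is covered. In that phase, (1) gives $\lambda_{\pi^\sharp}-\lambda_{\pi^*}\le2\sqrt AN^{-3}+2\varepsilon_0$. By Lemma 4.7, some iterate of POLITEX$(c)$ has average cost at most $\lambda_{\pi^*}+1/(2N)$. The policy kept therefore has average cost at most $\lambda_{\pi^*}+1/N$. □

## 5. Analysis of the sieve

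*Proof of Lemma 4.6.* Write $n=n_{x,a}$. Since $\|n\|_1\le C$, we have $|e_{ij}|\le C$, $\|v_{ij}\|\le C$ and $\|D\|\le C^3$.

(a) Because $r^\top D(r)=\sum_{ij}e_{ij}(r)^2$,
$$\mathbf E\|r_{t+1}\|^2\le\mathbf E\|r_t\|^2-2C^{-8}\,\mathbf E\sum_{ij}e_{ij}(r_t)^2+C^{-10}+dR^2/J .$$
Summing over $t<J$ gives
$$\mathbf E\sum_{ij}e_{ij}(r)^2\le dR^2C^8/J+C^{-2}/2\le C^{-2}.$$
By definition, $n(g)-n(gF_{x,a})=B^{-2}\,\mathbf E\sum_{ij}\theta_i\theta_je_{ij}(r)$. Cauchy–Schwarz gives the claim.

(b) Let $\alpha=\alpha_2^{1/(p_0+1)}$. Lemma 4.5(b), applied to $\operatorname{sign}(n)\rho/B$, gives
$$|n|(\rho)\le B(\sqrt A+C)\alpha\le1/J .$$
The last inequality holds because $J$ is fixed before $\alpha_2$.

Choose $\theta=\theta_\pi$ with $\|\theta\|_y\ge\alpha_1/2$. The maps $v\mapsto v/(1+\|v\|^2)$ and $v\mapsto\|v\|^2/(1+\|v\|^2)$ are $1$-Lipschitz. Apply them at each state $y'$ to $v=S_{y'}^{1/2}r$. For $s\ge0$, replacing $r$ by $r+s\theta$ then changes each $v_{ij}$ and each $e_{ij}$ by at most $s|n|(\rho)$. Hence, for every $r$,
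$$C^{-8}\|D(r+s\theta)-D(r)\|\le s/J .$$

Compare the chains $(r_t+s\theta)_t$ and $(r_t)_t$. Their initial laws are Gaussians with covariance $R^2I$ and means at distance at most $sB$. Their transitions from any common point are Gaussians with covariance $(R^2/J)I$ and means at distance at most $s/J$. By the chain rule, their relative entropy is at most $s^2(B^2+1)/(2R^2)$. Pinsker's inequality gives
$$F_{x,a}(y)\le\mathbf E\,\frac1{1+\|r+s\theta\|_y^2}+\frac{sB}R .$$

For fixed $r$ there is an $s^*$ with $\|r+s\theta\|_y^2\ge(s-s^*)^2\|\theta\|_y^2$ for all $s$. So the integral of the fraction over $s\in\mathbb R$ is at most $7/\alpha_1$. Averaging over $s\in[0,14/\alpha_1^2]$ gives $F_{x,a}(y)\le\alpha_1/2+14B\alpha_1^2\le\alpha_1$. □

## 6. Implementation in linear memory

Running a policy for $L$ steps from any state gives a draw from its stationary distribution, up to total variation $2^{-N}$. A computation can therefore store an observation, collect fresh samples for as long as it needs, and then resume. We show that such computations are nested only to constant depth.

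Consider a scalar, or a vector of dimension $O(d)$, whose norm is at most $\operatorname{poly}(N)$. It may depend on a constant number of stored observations and polynomially bounded vectors. Call it *estimable* if, for each fixed $j$, some routine computes it to within $N^{-j}$ starting from any state. The routine must use $\operatorname{poly}(N)$ time and $O(dA)$ numbers, and fail with probability at most $\operatorname{poly}(N)2^{-N}$. Outputs are clipped to their known ranges.

Three operations preserve estimability.

- **Arithmetic.** We may take products, Lipschitz cutoffs, quotients with denominator bounded away from zero, and running sums of polynomially many terms.
- **Expectations.** Suppose a distribution can be sampled to any inverse-polynomial accuracy within the same resources. We draw and store a sample, call the routine for the integrand, and update a running mean. Azuma's inequality bounds the error.
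- **Linear systems.** Suppose that $v$ and the map $z\mapsto Mz$ are estimable, with $0\preceq M\preceq9I$. We obtain $(\gamma I+M)^{-1}v$ by iterating $z\leftarrow z+(v-\gamma z-Mz)/10$. This map contracts by $1-\gamma/10$, so errors are amplified by at most $10/\gamma$.

We apply these operations in the following order.

1. The map $z\mapsto\mathbf E_\mu S_xz$ is estimable. Hence so are $\Sigma^{-1}\phi(x,a)$, $b$, $h$ and $m$.

2. Draw $x'\sim\mu$, take a uniform action $a'$, and follow $\pi$ until a uniformly random time $t\in\{0,\dots,L\}$. Since $\phi$ is centered, $(L+1)\phi(x',a')f(x_t,a_t)$ has mean $\mathbf E[\phi G^f_\pi]$ up to an exponentially small error. Thus $W_\pi f$ is estimable when $f$ is estimable or is the observed cost.

3. For vector-valued $f$, first compute $z=\Sigma^{-1}\phi(x,a)$. Averaging $(L+1)(z^\top\phi(x',a'))f(x_t)$ with $\pi=\pi_0$ then gives $n_{x,a}(f)$. Thus $v_{ij}$ and $e_{ij}$ are estimable. So is $D$, which we accumulate one pair $(i,j)$ at a time.

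4. Simulate (2) with an error of at most $\iota$ in the conditional mean of each step. This changes the law of the chain by at most $J^{3/2}\iota/R$ in total variation. The iterates are polynomially bounded except with exponentially small probability. Thus $F_{x,a}(y)$ and $f_y(x)$ are estimable.

5. POLITEX stores one running sum. By items 2 and 4 we can therefore run it and sample from $\mathcal P$. We fix this routine once, so that $\mathcal P$ is a fixed distribution within each phase.

6. It follows that $u(\pi)$, $\ell(\pi)$ and $\mathbf E_{\mathcal P}\ell$ are estimable. So are the expectations under $\nu^+$ of estimable functions.

7. The vector in (4) is the gradient of $w'\mapsto\mathbf E_\nu[-\log\pi_{w'}(a|x)]$. This function is nonnegative and $1$-smooth, and it equals $\log A$ at zero. CLONE starts at zero and estimates the gradient to within $\xi/4$. It stops if the estimate has norm at most $3\xi/4$, and otherwise subtracts the estimate from $w'$. Each step lowers the function by at least $3\xi^2/32$, so $O(\xi^{-2}\log A)$ steps suffice.

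Each item calls only earlier items. A phase passes on only $w_{k+1}$, the policy kept, and its estimated cost. The total time is therefore $N^{O(1)}$, the memory is $O(dA)$ numbers, and the failure probability is $N^{O(1)}2^{-N}$.

Finally, every routine tolerates inverse-polynomial errors at each step, so stored numbers can be rounded to $O(\log N)$ bits. Making the random draws with $O(\log N)$ bits of precision, for a large enough constant, changes the law of the whole run by at most $1/(2N)$.

## 7. Discussion and future work

**The role of excitation.** Under A1 and A2 with a small enough error, excitation is not needed for polynomial sample size, polynomial time, or linear memory. The experts analysis is important for this. An exploratory policy may behave arbitrarily at poorly covered states, and Lemma 4.7 is unaffected because it charges errors only to the reference policy.

**Limitations.** S-POLITEX is not a practical algorithm. Nested sampling and the hierarchy of scales make $p$ very large, and the regret in Corollary 4.2 is far above the rates known under excitation. Our approximation error is measured in the supremum norm and enters with a small power. In POLITEX it is measured in a weighted norm and enters linearly.

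**Future work.** We do not know whether $\tilde O(\sqrt T)$ regret is possible in linear memory under A1 and A2, or whether the sieve can be run in a single loop.

## A. Proof of Lemma 4.4

Subtracting the Bellman equations of two policies gives, for any $f$,
$$G^f_{\pi'}-G^f_\pi=G^e_{\pi'},\qquad\text{where }e(x)=Q^f_\pi(x,\pi')-Q^f_\pi(x,\pi).\tag{6}$$
Let $\Delta_\pi(x)=\max_{a,a'}(Q_\pi(x,a)-Q_\pi(x,a'))\le3\kappa$. The following lemma does not involve the features.

**Lemma A.1.** *Let $\pi^\circ$ and $\pi$ be policies, let $f$ be a state function with $|f|\le\Delta_{\pi^\circ}$, and let $\zeta\in(0,1)$. Put*
$$M=\lceil216\kappa^3/\zeta\rceil,\qquad s=\zeta/(588\kappa^3M),\qquad t=s^2/(15\kappa^2A).$$
*Then there are policies $\sigma_j,\sigma_j'$ with*
$$\Big\|G^f_\pi-\frac1{Mt}\sum_{j=1}^M(G_{\sigma_j'}-G_{\sigma_j})\Big\|_\infty\le\zeta .$$

*Proof.* Let $\sigma_1$ follow $\pi^\circ$ with probability $1-s$ and act uniformly otherwise. Given $\sigma_j$, let
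$$\mathcal Z_j=\{x\notin\mathcal Z_1\cup\dots\cup\mathcal Z_{j-1}:\ \Delta_{\sigma_j}(x)<s\}.$$
Let $\sigma_{j+1}$ equal $\pi$ on $\mathcal Z_j$ and $\sigma_j$ elsewhere. By (6),
$$\|G_{\sigma_1}-G_{\pi^\circ}\|_\infty\le18\kappa^2s,\qquad\|G_{\sigma_{j+1}}-G_{\sigma_j}\|_\infty\le6\kappa s .$$
Hence $|f|\le\Delta_{\pi^\circ}\le49\kappa^2Ms$ on $\mathcal Z_1\cup\dots\cup\mathcal Z_M$.

Fix $j\le M$. Let $\mathcal U$ be the complement of $\mathcal Z_1\cup\dots\cup\mathcal Z_j$, and let $f_j=f\mathbf 1_{\mathcal U}$. Let $\tau_j$ equal $\sigma_j$ on $\mathcal Z_j$ and $\pi$ elsewhere, so that $\tau_j=\sigma_j$ outside $\mathcal U$. Write $U=V^{f_j}_{\tau_j}$ and $\omega=\mu_{\tau_j}(f_j)$.

We claim that some policy $\sigma_j'$ satisfies, at every $x$,
$$\sum_a\sigma_j'(a|x)\Big[Q_{\sigma_j}(x,a)-V_{\sigma_j}(x)+t\big(PU(x,a)-U(x)-\omega\big)\Big]=0.\tag{7}$$
Outside $\mathcal U$ we take $\sigma_j'=\sigma_j$. Then (7) follows from the Bellman equation for $U$, because $f_j=0$ there.

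On $\mathcal U$, the policy $\sigma_j$ gives every action probability at least $s/A$, and $\Delta_{\sigma_j}\ge s$. So $Q_{\sigma_j}(x,\cdot)-V_{\sigma_j}(x)$ takes a value at least $s^2/A$ and a value at most $-s^2/A$. The term with the factor $t$ is at most $15\kappa^2t=s^2/A$ in absolute value. Some mixture of two actions therefore satisfies (7).

Equation (7) says that $V_{\sigma_j}+tU$ solves the Bellman equation of $\sigma_j'$ with average cost $\lambda_{\sigma_j}+t\omega$. Solutions are unique up to constants, so
$$G_{\sigma_j'}-G_{\sigma_j}=t\,G^{f_j}_{\tau_j}.$$

By (6), $G^{f_j}_\pi-G^{f_j}_{\tau_j}=G^{e_j}_\pi$, where $e_j$ is supported on $\mathcal Z_j$ and $|e_j|\le18\kappa^2$. The sets $\mathcal Z_j$ are disjoint, so $\|\sum_je_j\|_\infty\le18\kappa^2$. By linearity,
$$\Big\|G^f_\pi-\frac1M\sum_jG^{f_j}_{\tau_j}\Big\|_\infty\le6\kappa\Big(49\kappa^2Ms+\frac{18\kappa^2}M\Big)\le\zeta.\qquad\square$$

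*Proof of Lemma 4.4.* Let $\pi_i^\circ$ be policies whose parameters form a spanner of $\{\theta_\pi\}$. Then $\rho\le2\sum_i\Delta_{\pi_i^\circ}+2d\varepsilon_0$. An $\alpha$-admissible $f$ can therefore be written as
$$f=f^{(0)}+\frac2\alpha\sum_{i\ge1}f^{(i)},\qquad|f^{(0)}|\le2d\varepsilon_0/\alpha,\quad|f^{(i)}|\le\Delta_{\pi_i^\circ}.$$
Apply Lemma A.1 to each $f^{(i)}$ with $\zeta=\alpha^2/(4d)$. This shows that $G^f_\pi$ is within $\alpha/2+12\kappa d\varepsilon_0/\alpha$ of a linear combination of functions $G_\sigma$. The absolute values of its coefficients sum to at most $\Lambda=4d/(\alpha t)$. Since $dA\kappa B\le1/\alpha$, we have $\Lambda\le\alpha^{-O(1)}$.

Let $w$ be the same combination of the vectors $\theta_\sigma$. Then $\|w\|\le\Lambda B$, $\|w\|_x\le\Lambda\rho(x)$, and
$$\|G^f_\pi-\phi^\top w\|_\infty\le\alpha/2+(12\kappa d/\alpha+\Lambda)\varepsilon_0 .$$
A sufficiently large universal $p_0$ gives all three claims. □

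## B. Proofs of the corollaries and of the memory lower bound

*Proof of Corollary 4.2.* Let $c_0=1/(p+1)$ and $N=\lfloor\min(T^{c_0},\varepsilon_0^{-c_0})\rfloor$. If $N<\max(N_0,dA\kappa B)$, the claim follows from $\mathfrak R_T\le T$. Otherwise, run S-POLITEX with $\varepsilon=\delta=1/N$ and then follow its output. The expected regret is at most $N^p+2T/N+2\kappa=O(T/N)$. □

*Proof of Corollary 4.3.* We may assume $H\ge2$. Between episodes the learner simulates an idle state with zero cost and zero features, which it leaves with probability $1/H$ per step. From any state and under any policy, the chain is idle $H$ steps later with probability at least $(1-1/H)^H\ge1/4$. So A1 holds with $\kappa=3H$.

The average cost of a policy is its episodic cost divided by $2H$. Its action-value differences equal the episodic ones, because actions do not affect the length of an episode. Placing the features of each stage in a separate block gives A2 with dimension $dH$ and norm bound $B\sqrt H$. Apply Theorem 4.1 with accuracy $\varepsilon/(2H)$. □

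**Lower bound.** Take $d$ states, drawn independently and uniformly at each step. In state $i$, two actions have as features plus and minus the $i$-th coordinate vector. In each state an unknown action costs $0$ and the other costs $1$. These $2^d$ instances satisfy A1 and A2 with $\kappa=1$, $B=\sqrt d$ and $\varepsilon_0=0$.

By Hoeffding's inequality, a fixed policy is $1/4$-optimal in at most a fraction $e^{-d/8}$ of the instances. Suppose a learner's final memory state determines its output, and that the output is $1/4$-optimal with probability at least $1/2$ in every instance. The learner must then have at least $e^{d/8}/2$ memory states, and hence $\Omega(d)$ bits.
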